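\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mintb}{\textbf{MINTB}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Limits of Tollbooths in\\ Atomic Congestion Games with Unsplittable Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The atomic minimum tollbooth problem asks for the fewest non-negative, load-independent
tolls that make a social optimum a pure Nash equilibrium. We study what such tolls can
achieve when every resource may be tolled and the authority also selects the equilibrium.

In general congestion games with polynomial costs of degree $d$, they achieve
asymptotically nothing in the worst case. The best pure equilibrium under the best tolls
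can cost $(1-o(1))d$ times the optimum as $d\to\infty$, while the factor $d+1$ is known to
be attainable without any toll.

For undirected networks with arbitrary non-decreasing costs, we show that the minimum
tollbooth problem has a solution whenever the network together with its source-sink pairs
has no $K_5$ minor. On $K_5$ itself it can be infeasible. There, the unavoidable loss can
be a factor $\Omega(d/\log d)$ for polynomial costs, and linear in the number of players
for unrestricted costs. Finally, for affine costs, tolls always achieve the factor $4/3$,
and in general congestion games they cannot guarantee less than $4-2\sqrt2$.
\end{abstract}

\section{Introduction}

When every player controls an infinitesimal share of the traffic, tolls repair selfish
routing completely. Under the usual convexity assumptions, one fixed charge per edge turns
a social optimum into an equilibrium, for any network and any number of commodities
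(\cite{beckmann,pigou}). Existence being settled, Hearn and Ramana \cite{hearn} asked for
such tolls on as few edges as possible. This is the minimum tollbooth problem (\mintb).
Basu, Lianeas, and Nikolova \cite{basu} studied its complexity for non-atomic players.
Nickerl \cite{nickerl} transferred it to the atomic congestion games of Rosenthal
\cite{rosenthal} and proved it NP-hard and W[2]-hard on undirected networks.

The atomic problem makes a modest request: \emph{some} pure Nash equilibrium of the tolled
game has to be socially optimal. Fotakis and Spirakis \cite{fs} showed that this can be
achieved in symmetric network games, and Fotakis, Karakostas, and Kolliopoulos \cite{fkk}
extended the guarantee to networks with a single source. The problem itself is posed for
arbitrary sources and sinks, however, and its hard instances in \cite{nickerl} have many of
both. Two questions therefore come before any counting of tollbooths. Do suitable tolls
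exist? If they do not, how close to the optimum can tolls bring the best equilibrium?

Most work on tolls in atomic games concerns the \emph{worst} equilibrium. Caragiannis,
Kaklamanis, and Kanellopoulos \cite{ckk} showed that tolls cannot make all equilibria
optimal, even for linear costs, and further bounds were obtained in \cite{bv,pcfm,pg}. A
lower bound of this kind leaves open whether a good equilibrium exists as well. The best
equilibrium is measured by the price of stability \cite{anshelevich}. Without tolls, it is
$1+1/\sqrt3\approx1.577$ for affine costs (\cite{cfkkm,ck}). For polynomials of degree $d$
it is at most $d+1$, and its exact value was found by Christodoulou and Gairing \cite{cg}.
Kleer and Sch\"afer \cite{ks} and Chandan, Paccagnan, and Marden \cite{cpm} studied it under
rules that modify each cost function without regard to the rest of the game. In
particular, marginal cost tolls give price of stability one, but they vary with the load
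and are thus not admissible in \mintb. Closest in spirit is the work of Graf, Harks, and
Schwarz \cite{ghs}, who showed that the price of stability achievable by tolls is unbounded
for dynamic flows. We know of no earlier lower bound for the best equilibrium of an atomic
congestion game under fixed tolls that are tailored to the instance and not counted in the
social cost.

\paragraph{Contribution:} Let $\rho(\Gamma)$ be the social cost of the best pure Nash
equilibrium of a game $\Gamma$ under the best tolls, divided by the optimal social cost.
Thus \mintb{} has a solution exactly if $\rho(\Gamma)=1$.

Our main result determines the worst case of $\rho$ for general congestion games with
polynomial costs of degree $d$, including the leading constant. It lies between
$d-\mathcal O(d^{7/8}\log d)$ and $d+1$ (Theorem~\ref{th:main}). Hence tolls on all
resources give asymptotically the same guarantee as no tolls. The lower bound holds for
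symmetric games with costs $a_ex^d$, for which non-atomic players would not even need
tolls.

For undirected networks, the setting of \cite{nickerl}, we locate the obstruction. Add to
the network an edge between the source and the sink of each player. If the resulting graph
has no $K_5$ minor, or if the network is outerplanar, then \mintb{} has a solution for all
non-decreasing costs (Theorem~\ref{th:minor}). If the resulting graph is $K_5$, it can be
infeasible for every degree $d\ge3$, with only two different sources. On this graph, $\rho$
can be $\Omega(d/\log d)$, and for unrestricted costs it can be linear in the number of
players, which is the largest possible order (Theorem~\ref{th:network}). We do not prove
the bound of Theorem~\ref{th:main} for networks, so a factor $\log d$ remains open there.

For affine costs, tolls do improve the worst case, from $1.577$ to at most $4/3$. In
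general congestion games they cannot guarantee less than $4-2\sqrt2\approx1.17$. If the
optimum puts at least $\mu$ players on every congestible resource that it uses, the worst
case over general congestion games is $1+\Theta(1/\mu)$ (Theorem~\ref{th:affine}).

\section{Preliminaries}

This section fixes the model and provides two short lemmas. We write $[k]=\{1,\dots,k\}$.

\begin{definition}
A \emph{congestion game} $\Gamma$ has a set $N$ of $n$ players, a finite set $E$ of
resources, a non-empty set of strategies $\Sigma_i\subseteq2^E$ for each player $i$, and a
non-negative, non-decreasing cost function $c_e$ for each resource $e$. It is
\emph{symmetric} if all $\Sigma_i$ coincide. In a \emph{state} $S=(S_i)_{i\in N}$, the
\emph{load} $n_e(S)$ is the number of players $i$ with $e\in S_i$, and player $i$ pays
$\sum_{e\in S_i}c_e(n_e(S))$. The \emph{social cost} is
$C(S)=\sum_en_e(S)\,c_e(n_e(S))$, and a state minimizing it is a \emph{social optimum}. A
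state is a \emph{pure Nash equilibrium} if no player can lower his payment by changing only
his own strategy.

In a \emph{network game}, $E$ is the edge set of an undirected graph $G$, and $\Sigma_i$
consists of all simple paths between two nodes $s_i\ne t_i$. The \emph{demand graph} $H$
has one edge $\{s_i,t_i\}$ per player, and $G+H$ contains the edges of both graphs.
\end{definition}

Polynomial and affine cost functions always have non-negative coefficients.

\begin{definition}
A \emph{toll vector} is a vector $\theta=(\theta_e)_{e\in E}\ge0$. The game $\Gamma^\theta$
arises from $\Gamma$ by replacing $c_e(x)$ with $c_e(x)+\theta_e$. A state is
\emph{implementable} if it is a pure Nash equilibrium of $\Gamma^\theta$ for some toll
vector $\theta$. For a game with positive optimal social cost, we set
\[
\rho(\Gamma)=\frac{\min\{C(S)\mid S\text{ is implementable}\}}{\min_S C(S)}.
\]
\mintb{} asks for a toll vector of smallest support that implements a social optimum. We
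call it \emph{feasible} if some social optimum is implementable.
\end{definition}

The social cost always refers to the untolled game. Including the tolls could only increase
it, so our lower bounds would remain valid. The condition $\theta\ge0$ is essential, since
the subsidies $\theta_e=-c_e(n_e(S))$ would make any state $S$ an equilibrium.

Rosenthal's potential is $\Phi(S)=\sum_e\sum_{j=1}^{n_e(S)}c_e(j)$. A unilateral change of
strategy alters $\Phi$ by the change in the payment of the deviating player, so every
minimizer of $\Phi$ is a pure Nash equilibrium \cite{rosenthal}. This gives the following
standard bound (cf.\ \cite{anshelevich}), which uses no tolls.

\begin{lemma}\label{lem:potential}
Every game satisfies $\rho(\Gamma)\le n$. If the costs are polynomials of degree at most
$d$, then $\rho(\Gamma)\le d+1$.
\end{lemma}
\begin{proof}
We have $\Phi\le C\le n\Phi$. For polynomials, $x^{k+1}\le(k+1)\sum_{j\le x}j^k$ gives
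$C\le(d+1)\Phi$. Now compare a minimizer of $\Phi$ with a social optimum.
\end{proof}

To rule out all toll vectors at once, we combine deviations in such a way that the tolls
cancel. A deviation of player $i$ from $S_i$ to $A$ \emph{enters} the resources in
$A\setminus S_i$ and \emph{leaves} those in $S_i\setminus A$.

\begin{lemma}\label{lem:cancel}
Consider a finite list of unilateral deviations from a state $S$, in which a player may
occur several times. Let $\mathrm{in}_e$ of them enter $e$, and let $\mathrm{out}_e$ of
them leave $e$. If $\mathrm{in}_e\le\mathrm{out}_e$ for all $e$, and
\begin{equation}\label{eq:cancel}
\sum_e\Big(\mathrm{in}_e\,c_e(n_e(S)+1)-\mathrm{out}_e\,c_e(n_e(S))\Big)<0,
\end{equation}
then $S$ is not implementable.
\end{lemma}
\begin{proof}
In $\Gamma^\theta$, the changes in payment caused by the deviations add up to the left-hand
side of \eqref{eq:cancel} plus $\sum_e(\mathrm{in}_e-\mathrm{out}_e)\theta_e\le0$. Hence one
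of the changes is negative.
\end{proof}

\section{Atomic \mintb{} Can Be Infeasible}\label{sec:network}

This section gives a network game on five nodes in which no cheap state is implementable.
It is derived from the classical $K_{2,3}$ example of multicommodity flow theory
\cite{os}.

Fix a degree $d\ge1$ and an odd number $u$, and let $\Delta=(u+1)^d-u^d$. The network has
three \emph{terminals} $v_1,v_2,v_3$ and two \emph{hubs} $y,z$. Every terminal is joined to
both hubs, and these six \emph{spokes} have cost $x^d$. The \emph{middle edge} $\{y,z\}$
has cost $(3\Delta+1)x^d$. Each of the three pairs of terminals has $u$ players who travel
between them. Thus $n=3u$, and $G+H$ is $K_5$ up to parallel edges. As the direction of
travel is irrelevant, we may choose all sources in $\{v_1,v_2\}$.

Call a state \emph{balanced} if every spoke has load $u$. We verify three properties.
\begin{enumerate}
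\item[I)] Some balanced state has social cost $6u^{d+1}+3\Delta+1$.
\item[II)] Every unbalanced state has social cost at least
$(u+1)^{d+1}+(u-1)^{d+1}+4u^{d+1}$.
\item[III)] No balanced state is implementable.
\end{enumerate}

\paragraph{Property I):} For each pair of terminals, send $(u-1)/2$ players through $y$ and
$(u-1)/2$ players through $z$. The three remaining players take the paths $v_1yv_2$,
$v_2zv_3$ and $v_1zyv_3$. This state is balanced, and the middle edge has load one.

\paragraph{Property II):} Every terminal is an end of $2u$ paths, so the loads of its two
spokes add up to at least $2u$. By convexity and monotonicity of $x^{d+1}$, these spokes
contribute at least $2u^{d+1}$ to the social cost. Unless both loads equal $u$, they
contribute at least $(u+1)^{d+1}+(u-1)^{d+1}$.

\paragraph{Property III):} Suppose that $\theta$ implements a balanced state. No terminal
is an inner node of a path, since the loads of its spokes would then add up to more than
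$2u$. So all paths have the form $v_iyv_j$, $v_izv_j$ or $v_iyzv_j$. Put
$D_i=\theta_{v_iy}-\theta_{v_iz}$. A player on $v_iyv_j$ does not prefer $v_izv_j$, and vice
versa. Therefore,
\begin{equation}\label{eq:short}
v_iyv_j\text{ is used}\ \Rightarrow\ D_i+D_j\le2\Delta,\qquad
v_izv_j\text{ is used}\ \Rightarrow\ D_i+D_j\ge-2\Delta.
\end{equation}
A player on $v_iyzv_j$ pays at least $3\Delta+1$ for the middle edge. He does not prefer
$v_izv_j$, so $D_i+3\Delta+1\le\Delta$. He does not prefer $v_iyv_j$ either, so
$-D_j+3\Delta+1\le\Delta$. Therefore,
\begin{equation}\label{eq:long}
v_iyzv_j\text{ is used}\ \Rightarrow\ D_i<-2\Delta\ \text{ and }\ D_j>2\Delta.
\end{equation}
The spokes at $y$ have total load $3u$, which is odd, so some player uses the middle edge.
After renaming the terminals, his path is $v_1yzv_3$. Then $D_1<-2\Delta$ and
$D_3>2\Delta$.

If $D_2\ge0$, consider the $u$ players on the spoke $\{v_3,y\}$. By \eqref{eq:long}, none of
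them uses the middle edge, and by \eqref{eq:short}, none of them uses $v_3yv_2$. So all of
them use $v_3yv_1$. If $D_2<0$, the same two implications show that all $u$ players on the
spoke $\{v_1,z\}$ use $v_1zv_3$. In both cases, together with the player on $v_1yzv_3$, we
have found $u+1$ players between $v_1$ and $v_3$. This is a contradiction.

\medskip
The three properties yield
\begin{equation}\label{eq:ratio}
\rho(\Gamma)\ \ge\ \frac{(u+1)^{d+1}+(u-1)^{d+1}+4u^{d+1}}{6u^{d+1}+3\Delta+1}
\ \ge\ \frac{u+1}{3+6u\,(1+1/u)^{-d}}.
\end{equation}
For example, with $d=4$ and nine players, the first fraction is $2028/1984>1$.

\begin{theorem}\label{th:network}
Consider network games on the above graph, with two sources and costs of the form $a_ex^d$.
\begin{enumerate}
\item[i)] For every $d\ge3$, there is such a game in which \mintb{} is infeasible.
\item[ii)] As $d\to\infty$, there are such games with
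$\rho(\Gamma)\ge(\frac13-o(1))\,d/\ln d$.
\item[iii)] For every odd multiple $n$ of $3$, there is such a game, of sufficiently large
degree, with $n$ players and $\rho(\Gamma)>n/9$.
\end{enumerate}
\end{theorem}
\begin{proof}
For fixed $d\ge3$ and $u\to\infty$, the numerator of the first fraction in \eqref{eq:ratio}
exceeds its denominator by $(d+1)d\,u^{d-1}-3d\,u^{d-1}+\mathcal O(u^{d-2})$. This is
eventually positive, which proves i). For ii), let $u$ be the largest odd number not
exceeding $d/\ln d$. Then $(1+1/u)^d\ge\exp(d/(u+1))\ge(1-o(1))d$, so the last denominator
in \eqref{eq:ratio} is $3+o(1)$. For iii), fix $u=n/3$. As $d\to\infty$, the last fraction
tends to $(u+1)/3>n/9$.
\end{proof}

\section{Tolls Barely Help for Polynomials of High Degree}\label{sec:main}

This section shows that the bound $d+1$ of Lemma~\ref{lem:potential} is asymptotically
tight in general congestion games, even with tolls.

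The game of Section~\ref{sec:network} forces one extra player onto a resource of load $u$.
This gives a ratio of order $u$ only while a single player multiplies the cost by about
$u$, that is, for $u=\mathcal O(d/\log d)$. To go further, we force many small imbalances
and let them accumulate like the steps of a random walk. Each step is caused by its own
team of players. Later steps take place on more expensive resources and need larger
incentives. If a late team could act early, its incentive would be wasted, so we also have
to enforce the order of the teams in a way that tolls cannot disturb. The game will have
the following properties.
\begin{enumerate}
\item[I)] In a cheap state, a team can act only if the preceding team has finished.
\item[II)] Under all tolls, some player of the first unfinished team wants to deviate from
such a state.
\item[III)] Every state in which all teams have finished is expensive.
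\item[IV)] The state in which nobody acts is cheaper by a factor of almost $d$.
\end{enumerate}

\paragraph{A single team:} Let $r\ge2$. The set of \emph{types} is
\[
T=\{(i,j,a,b)\in[r]^4\mid i\ne j\},\qquad M=|T|=r^3(r-1).
\]
A team has players $1,\dots,r$, and each of them \emph{holds} a set of types. Player $i$
may stay \emph{at home} and hold the set $T_i$ of all types with second entry $i$.
Alternatively, he makes a \emph{move} $(j,a)$ with $j\in[r]\setminus\{i\}$ and $a\in[r]$,
and holds
\[
\big(T_i\setminus\{(j,i,b,a)\mid b\in[r]\}\big)\ \cup\ \{(i,j,a,b)\mid b\in[r]\}.
\]
The team has \emph{finished} if at most one player is at home. Given the choices of the
team, the number of players holding a type $\tau$ is $1+X(\tau)$, where
\begin{equation}\label{eq:X}
X(i,j,a,b)=\mathbf 1[i\text{ makes the move }(j,a)]-\mathbf 1[j\text{ makes the move }(i,b)].
\end{equation}
The next lemma shows that moves hardly cancel, so that all ways of finishing have nearly
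the same effect. Put
\[
g=1+\frac{r^2\,(2\cosh(1/r)-2)}{M},\qquad\text{so that}\qquad 1+\frac1M\le g\le2.
\]

\begin{lemma}\label{lem:team}
Fix the choices of a team, and let $\tau\in T$ be uniformly random.
\begin{enumerate}
\item[i)] If some player moves, then $X$ attains the value $1$.
\item[ii)] For $0\le s\le1/r$, we have $\Ex\exp(sX(\tau))\le g$.
\item[iii)] If the team has finished and $s\ge1/r$, then $\Ex\exp(sX(\tau))\ge g^{1-2/r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $m$ players move, and let $P$ be the number of types with $X=1$. If $i$ makes
the move $(j,a)$, then by \eqref{eq:X} all but at most one of the $r$ types $(i,j,a,b)$ have
$X=1$. Every type with $X=1$ arises in this way from exactly one player. Hence
$m(r-1)\le P\le mr$, which proves i). A move does not change the number of types that a
player holds, so exactly $P$ types have $X=-1$. Consequently,
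\[
\Ex\exp(sX(\tau))=1+\frac PM\,(2\cosh s-2).
\]
Now ii) follows from $P\le r^2$. In iii) we have $P\ge(r-1)^2$, so the expectation is at
least $1+(1-1/r)^2(g-1)\ge g^{(1-1/r)^2}\ge g^{1-2/r}$, by Bernoulli's inequality.
\end{proof}

\paragraph{Parameters:} Given the degree $d$, let $r=\lfloor d^{1/8}\rfloor$ and $u=dr$, and
let $K$ be the least integer with $g^K\ge d^2$. Since $\ln g\ge1/(2r^4)$, we have
\begin{equation}\label{eq:K}
K\le5r^4\ln d\qquad\text{and}\qquad d^2\le g^K\le2d^2.
\end{equation}
We take $d$ so large that $r\ge2$ and
\begin{equation}\label{eq:large}
K\le u/2,\qquad 3Kr^8\,(6/7)^d\le1,\qquad(8/7)^d\ge u\,g^K.
\end{equation}

\paragraph{The game:} There are $K$ teams and $u-K$ \emph{filler players}. We write $X_k$
for the function \eqref{eq:X} of team $k$. A team player has one strategy for staying at
home and one for each move. These strategies consist of three kinds of resources.

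The \emph{main resources} are the sequences $\omega=(\omega_1,\dots,\omega_K)\in T^K$, each
with cost $M^{-K}(x/u)^d$. A player of team $k$ uses $\omega$ exactly if he holds
$\omega_k$. The only strategy of a filler player is the set of all main resources. Hence
\begin{equation}\label{eq:load}
n_\omega=u+X_1(\omega_1)+\dots+X_K(\omega_K).
\end{equation}
In any fixed state, the terms $X_k(\omega_k)$ are independent if $\omega$ is uniformly
random.

Each player of team $k$ has a \emph{private resource}, which he uses exactly if he is at
home. Its cost is $\beta_kx^d$ with
\[
\beta_k=\exp(2/r)\,g^{k-1}/M.
\]
Avoiding this resource is his incentive to move.

Finally, there is a \emph{gate} $(k,\{h,h'\},\tau)$ for every $k\in\{2,\dots,K\}$, every
pair of distinct $h,h'\in[r]$, and every $\tau\in T$. Its cost is $(2/7)^dx^d$. A player of
team $k$ uses it exactly if he holds $\tau$. Each of the players $h$ and $h'$ of team $k-1$
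uses it exactly if he is at home. Nobody else uses it. The load of the gate is thus at most
four, with equality exactly if $h$ and $h'$ are both at home and $X_k(\tau)=1$. We call a
state \emph{orderly} if no gate has load four.

The following lemmas establish the four properties in turn.

\begin{lemma}\label{lem:order}
A state that is not orderly has social cost at least $ug^K$. In an orderly state, if team
$k$ has not finished, then all players of the teams $k+1,\dots,K$ are at home.
\end{lemma}
\begin{proof}
A gate of load four contributes $4\,(8/7)^d\ge ug^K$ to the social cost. Now suppose that
two players $h,h'$ of a team $k<K$ are at home. If a player of team $k+1$ moves, then
Lemma~\ref{lem:team}~i) provides a gate $(k+1,\{h,h'\},\tau)$ of load four. In an orderly
state, all of team $k+1$ is therefore at home. In particular, that team has not finished,
and the claim follows by induction.
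\end{proof}

\begin{lemma}\label{lem:push}
If an orderly state is implementable, then all teams have finished.
\end{lemma}
\begin{proof}
Consider an orderly state with an unfinished team. Let $k$ be the first such team, and let
$i,j$ be two of its players who are at home. We apply Lemma~\ref{lem:cancel} to $2r$
deviations: the moves $(j,a)$ of player $i$ and the moves $(i,a)$ of player $j$, for
$a\in[r]$.

Let $T'$ consist of the $2r^2$ types that start with $(i,j)$ or $(j,i)$. Each type in $T'$
is acquired in exactly one of the deviations and given up in exactly one, and no other type
is affected. So $\mathrm{in}_e=\mathrm{out}_e=1$ for the main resources with
$\omega_k\in T'$ and for the gates $(k,\{h,h'\},\tau)$ with $\tau\in T'$. No other resource
is entered, and hence $\mathrm{in}_e\le\mathrm{out}_e$ everywhere. It remains to check
\eqref{eq:cancel}. Note that $X_k$ vanishes on $T'$, because $i$ and $j$ are at home.

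By Lemma~\ref{lem:order} and \eqref{eq:load}, a main resource with $\omega_k\in T'$ has load
$u+Y$, where $Y=\sum_{l<k}X_l(\omega_l)$. With $s=(d-1)/u\le1/r$, we obtain
\[
\Big(\frac{u+Y+1}{u}\Big)^d-\Big(\frac{u+Y}{u}\Big)^d
\le\frac du\Big(1+\frac{Y+1}{u}\Big)^{d-1}\le\frac1r\exp\big(s(Y+1)\big).
\]
By independence and Lemma~\ref{lem:team}~ii), the main resources contribute at most
\[
\frac{2r^2}{M}\cdot\frac1r\exp(1/r)\,g^{k-1}=2r\exp(1/r)\,\frac{g^{k-1}}{M}
\]
to the sum in \eqref{eq:cancel}.

If $k=1$, no gate is entered. Otherwise, at most $r^4$ gates are entered. Each of them has
load at most two, as team $k-1$ has finished. By \eqref{eq:large}, the gates contribute at
most $r^4(6/7)^d\le r^{-4}\le1/M$.

The private resources of $i$ and $j$ are left $r$ times each and contribute $-2r\beta_k$.
All remaining terms are non-positive. Since $\exp(2/r)-\exp(1/r)\ge1/r$, the whole sum is at
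most
\[
\frac1M-2r\big(\exp(2/r)-\exp(1/r)\big)\frac{g^{k-1}}{M}\le\frac1M-\frac2M<0.
\]
So the state is not implementable.
\end{proof}

\begin{lemma}\label{lem:expensive}
If all teams have finished, the social cost is at least
$\big(1-\mathcal O(\frac{\log d}{r})\big)\,ug^K$.
\end{lemma}
\begin{proof}
Let $\omega$ be uniformly random and $Y=\sum_kX_k(\omega_k)$, so that $|Y|\le K\le u/2$. We
use $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$, and then Lemma~\ref{lem:team}~iii) with
$s=(d+1)/u\ge1/r$. The social cost of the main resources is
\[
u\,\Ex\Big(1+\frac Yu\Big)^{d+1}
\ge u\exp\Big(-\frac{(d+1)K^2}{u^2}\Big)\,\Ex\exp(sY)
\ge u\exp\Big(-\frac{(d+1)K^2}{u^2}\Big)\,g^{K(1-2/r)}.
\]
By \eqref{eq:K} and $r^8\le d$, we have $(d+1)K^2/u^2\le50(\ln d)^2/r^2$ and
$g^{-2K/r}\ge(2d^2)^{-2/r}$. As $(\ln d)/r\to0$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:home}
The state in which all team players are at home has social cost at most
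$\big(1+\mathcal O(\frac1r)\big)\,rg^K$.
\end{lemma}
\begin{proof}
All main resources have load $u$, and together they contribute $u=dr\le rg^K/d$. There are
at most $Kr^6$ gates, each of load three. By \eqref{eq:large}, they contribute at most
$3Kr^6(6/7)^d\le1$. The private resources contribute
\[
r\sum_{k=1}^K\beta_k\le\frac{r\exp(2/r)\,g^K}{M(g-1)}\le r\exp(2/r)\,g^K.\qedhere
\]
\end{proof}

By Lemmas~\ref{lem:order}, \ref{lem:push} and \ref{lem:expensive}, every implementable state
has social cost at least $(1-\mathcal O(\frac{\log d}{r}))\,ug^K$. Since $u/r=d$,
Lemma~\ref{lem:home} gives $\rho(\Gamma)\ge d-\mathcal O(d^{7/8}\log d)$. The number of
players is $n=u-K+Kr=\mathcal O(d^{9/8})$.

\paragraph{Symmetry:} For each player, create an \emph{identity resource} of cost
$(2/3)^dx^d$ and add it to all of his strategies. Then let every player choose from the
union of all strategy sets. If two players use the same identity resource, the social cost
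exceeds $(4/3)^d\ge ug^K$. Any other state is a state of the original game with the players
renamed. If it is implementable, then so is the original state, because all original
deviations are still available and keep the identity resource. For large $d$, the identity
resources add only $n(2/3)^d\le1$ to the cost in Lemma~\ref{lem:home}. The bound on $\rho$
is therefore preserved. Together with Lemma~\ref{lem:potential}, we have proved the
following.

\begin{theorem}\label{th:main}
Every congestion game with polynomial costs of degree at most $d$ satisfies
$\rho(\Gamma)\le d+1$. For every sufficiently large $d$, there is a symmetric congestion
game with $\mathcal O(d^{9/8})$ players and costs of the form $a_ex^d$ such that
\[
\rho(\Gamma)\ \ge\ d-\mathcal O(d^{7/8}\log d).
\]
\end{theorem}

\section{Implementing a Social Optimum in the Absence of $K_5$}\label{sec:minor}

This section returns to networks and shows that $K_5$ appeared in
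Section~\ref{sec:network} for a reason. We rely on two classical theorems on edge-disjoint
paths, see also Part VII of \cite{schrijver}. For a multigraph $F$ and a set $U$ of nodes,
$\delta_F(U)$ denotes the number of edges of $F$ with exactly one end in $U$.

\begin{lemma}[Okamura and Seymour \cite{os}, Seymour \cite{seymour}]\label{lem:paths}
Let $F$ and $H$ be multigraphs on the same nodes. Suppose that all degrees in $F+H$ are even
and that $\delta_F(U)\ge\delta_H(U)$ for all $U$. Suppose further that $F$ has a planar
drawing with all ends of edges of $H$ on the outer face, or that $F+H$ has no $K_5$ minor.
Then $F$ contains edge-disjoint paths, one between the ends of each edge of $H$.
\end{lemma}

Consider a network game in which $G$ is outerplanar or $G+H$ has no $K_5$ minor. Among its
social optima, choose a state $O$ that minimizes $\sum_en_e(O)$. Let $F$ be the multigraph
with $n_e(O)$ copies of each edge $e$. Every path $O_i$ forms a cycle with its demand edge,
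so all degrees in $F+H$ are even.

A path between $s_i$ and $t_i$ crosses the boundary of a set $U$ an odd number of times if
$U$ separates $s_i$ from $t_i$, and an even number of times otherwise. Hence
$\delta_F(U)-\delta_H(U)$ is even and non-negative. We call $U$ \emph{tight} if this
difference is zero. In that case, $O_i$ crosses the boundary of $U$ once if $U$ separates
$s_i$ from $t_i$, and never otherwise.

\begin{lemma}\label{lem:tight}
The ends of every edge that is used in $O$ are separated by a tight set.
\end{lemma}
\begin{proof}
Suppose that this fails for an edge $e$. Remove one copy of $e$ from $F$ and add it to $H$.
The multigraph $F+H$ does not change. The difference $\delta_F(U)-\delta_H(U)$ drops by two
if $U$ separates the ends of $e$, in which case it was at least two. For all other $U$, it
stays the same. So Lemma~\ref{lem:paths} applies to the modified pair. After discarding the
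path for the added demand, we obtain a state in which no load is larger than in $O$ and the
load of $e$ is smaller. This state is again a social optimum, contrary to the choice of
$O$.
\end{proof}

\paragraph{The tolls:} Let $w_e$ be the number of tight sets that separate the ends of $e$.
With respect to the lengths $w$, every path between $s_i$ and $t_i$ is at least as long as
the number of tight sets separating $s_i$ from $t_i$. The path $O_i$ attains this bound, so
it is a shortest path. Let $\Lambda$ be the maximum of $c_e(n_e(O))$ over the used edges,
and set
\[
\theta_e=\begin{cases}
\Lambda w_e-c_e(n_e(O))&\text{if $e$ is used in $O$,}\\
\Lambda w_e&\text{otherwise.}
\end{cases}
\]
Lemma~\ref{lem:tight} guarantees $\theta\ge0$. In $\Gamma^\theta$, player $i$ pays exactly
$\Lambda\sum_{e\in O_i}w_e$. After a deviation to a path $A$, he would pay at least
$\Lambda\sum_{e\in A}w_e$, because the costs are non-negative and non-decreasing. Hence
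$\theta$ implements $O$.

\begin{theorem}\label{th:minor}
Consider an undirected network game with arbitrary sources, sinks, and non-negative,
non-decreasing costs. If $G+H$ has no $K_5$ minor, or if $G$ is outerplanar, then \mintb{} is
feasible.
\end{theorem}

Combining this with Theorem~\ref{th:network}, and disregarding parallel edges, we obtain a
dichotomy.

\begin{corollary}
Let $\mathcal G$ be a minor-closed class of graphs. Then \mintb{} is feasible in all
undirected network games with $G+H\in\mathcal G$ if and only if $K_5\notin\mathcal G$.
\end{corollary}

\section{Implementing a Cheap State for Affine Costs}\label{sec:affine}

This section treats general congestion games with costs $c_e(x)=a_ex+b_e$. For an integer
$\mu\ge1$, we call such a game \emph{$\mu$-loaded} if it has a social optimum in which every
resource with $a_e>0$ has load zero or at least $\mu$. Every affine game is $1$-loaded.

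\paragraph{Upper bound:} Let $O$ be such an optimum, and let $o_e=n_e(O)$. As in the work of
Fleischer, Jain, and Mahdian \cite{fjm} on non-atomic games, the tolls will be dual
variables of load constraints. Here we impose the constraints on a random state. Among all
probability distributions $\pi$ on states, choose one that solves the linear program
\[
\text{minimize }\ \Ex_\pi\Phi(S)\qquad\text{subject to}\qquad
\Ex_\pi n_e(S)\le o_e\ \text{ for all }e\in E.
\]
The program is feasible, as $\pi$ may be concentrated on $O$. By duality and complementary
slackness, there is a vector $\theta\ge0$ such that every state in the support of $\pi$
minimizes $\Phi(S)+\sum_e\theta_en_e(S)$. This function is the potential of $\Gamma^\theta$,
so all these states are implementable. It suffices to bound $\Ex_\pi C$.

Put $m_e=\Ex_\pi n_e$, $Q=\sum_ea_e\Ex_\pi[n_e(n_e-1)]$ and $L=\sum_e(a_e+b_e)m_e$. Then
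\[
\Ex_\pi\Phi=Q/2+L\qquad\text{and}\qquad\Ex_\pi C=Q+L.
\]
We compare $\pi$ with two other feasible distributions. The first one is concentrated on
$O$ and gives $Q/2+L\le\Phi(O)$. In the second one, the players draw their strategies
independently, each from his marginal distribution under $\pi$. This preserves all $m_e$,
and hence $L$. If $p_{ie}$ is the probability that player $i$ uses $e$, the expectation of
$n_e(n_e-1)$ becomes $\sum_{i\ne j}p_{ie}p_{je}\le m_e^2$. The optimality of $\pi$ thus gives
$Q\le\sum_ea_em_e^2$. Combining both inequalities,
\begin{align*}
(2\mu+1)\,\Ex_\pi C&=(2\mu+2)(Q/2+L)+\mu Q-L\\
&\le(2\mu+2)\,\Phi(O)+\sum_ea_e(\mu m_e^2-m_e).
\end{align*}
The function $\mu x^2-x$ is convex, vanishes at $0$, and is non-negative at the integer
$o_e$. Since $0\le m_e\le o_e$, we get $\mu m_e^2-m_e\le\mu o_e^2-o_e$. Substituting
$\Phi(O)=C(O)-\frac12\sum_ea_e(o_e^2-o_e)$ now yields
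\[
(2\mu+1)\,\Ex_\pi C\le(2\mu+2)\,C(O)+\sum_ea_eo_e(\mu-o_e)\le(2\mu+2)\,C(O).
\]
Hence $\rho(\Gamma)\le1+1/(2\mu+1)$.

\paragraph{Lower bound:} Choose a rational $p\in(0,1)$, integers $\ell>k\ge1$, and a number
$b$ such that
\[
p<b<v,\qquad\text{where }v=2p-p^2-p^2/k.
\]
This is possible for all large $k$. Let $\Omega$ be a non-empty finite set for which
$p|\Omega|/k$ is an integer. The set of players is $N=[\mu]\times[\ell]$. For each
$j\in[\ell]$, there is a \emph{cell} consisting of the resources $(j,\omega)$ with
$\omega\in\Omega^N$, each of cost $x/|\Omega^N|$.

Player $(h,i)$ may stay at home, which means using all of cell $i$ and a private resource of
constant cost $b$. Alternatively, he moves. For this he selects a set
$J\subseteq[\ell]\setminus\{i\}$ of size $k$ and sets $A,B\subseteq\Omega$ of sizes
$p|\Omega|$ and $p|\Omega|/k$, and he uses
\[
\{(i,\omega)\mid\omega_{h,i}\notin A\}\ \cup\ \{(j,\omega)\mid j\in J,\ \omega_{h,i}\in B\}.
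\]

Suppose that for some $h$ there is a set $I$ of $k+1$ indices $i$ such that $(h,i)$ is at
home. For each of these players, list all moves with $J=I\setminus\{i\}$. Let $W$ be the
number of pairs $(A,B)$. Every resource in the cells indexed by $I$ is left $pW$ times and
entered $k\cdot(p/k)W=pW$ times, and nothing else is entered. The slopes in a cell add up to
one, so the sum in \eqref{eq:cancel} equals $(k+1)W(p-b)<0$. By Lemma~\ref{lem:cancel}, at
least $\mu(\ell-k)$ players move in every implementable state.

Now consider any state in which $m$ players move, and let $\omega$ be uniformly random. The
social cost of cell $j$ is $\Ex[n_{(j,\omega)}^2]$, that is, the squared mean of the load
plus its variance. The means of all cells add up to $\mu\ell$, so their squares add up to at
least $\mu^2\ell$. Whether a player uses $(j,\omega)$ depends only on his own coordinate of
$\omega$. The variances of the players therefore add up. Summed over all cells, a player at
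home contributes zero, and a moving player contributes $p(1-p)+p(1-p/k)=v$. So the social
cost is at least
\[
\mu^2\ell+mv+(\mu\ell-m)\,b,
\]
with equality for $m=0$. As $v>b$, the state with everybody at home is optimal, and the game
is $\mu$-loaded. Moreover,
\[
\rho(\Gamma)\ge\frac{\mu+(1-k/\ell)\,v}{\mu+b}.
\]
Let $\ell\to\infty$, then $k\to\infty$ and $b\to p$. The right-hand side tends to
$1+p(1-p)/(\mu+p)$. As $p$ approaches $\sqrt{\mu^2+\mu}-\mu$, this tends to
$1+(\sqrt{\mu+1}-\sqrt\mu)^2$. The two bounds give Theorem~\ref{th:affine}.

\begin{theorem}\label{th:affine}
Let $\rho_\mu$ be the supremum of $\rho(\Gamma)$ over all $\mu$-loaded congestion games with
affine costs. Then
\[
1+\frac1{4\mu+2}\ \le\ 1+\big(\sqrt{\mu+1}-\sqrt\mu\big)^2\ \le\ \rho_\mu\ \le\
1+\frac1{2\mu+1}.
\]
In particular, the supremum over all affine congestion games lies between $4-2\sqrt2$ and
$4/3$.
\end{theorem}

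\section{Conclusion}

With atomic players, the difficulty of the minimum tollbooth problem begins before the
tollbooths are counted. In undirected networks, a solution exists whenever the network and
the demands together exclude a $K_5$ minor. On $K_5$, every implementable state can be far
from optimal. In general congestion games with polynomial costs of growing degree, fixed
tolls do not even improve the leading constant of the worst-case price of stability. For
affine costs they do improve it, but they cannot bring it down to one.

Two gaps remain. For network games with polynomial costs, the worst case of $\rho$ lies
between $(\frac13-o(1))\,d/\ln d$ and $d+1$. The construction of Section~\ref{sec:main} does
not carry over directly, because intersecting paths can be recombined and connecting edges
can be tolled as well. For affine congestion games, the exact worst case between
$4-2\sqrt2$ and $4/3$ is open.

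\end{document}
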